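# Equilibrium HJB Equations for Nonlinear Time-Inconsistent Deterministic Control with One State Variable: Weak–Strong Uniqueness for Two Discount Rates and Its Failure for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies feedback equilibria of deterministic, finite-horizon, time-inconsistent control problems with one state variable. The data are smooth and may be nonlinear. The control enters the dynamics affinely, with a non-vanishing coefficient, and the cost satisfies a convexity condition in the control. For two-factor preferences, which include every mixture of two exponential discount functions, we prove that a locally Lipschitz equilibrium, when one exists, is the only continuous equilibrium. The proof turns the equilibrium HJB equation into a degenerate elliptic equation and establishes unique continuation for it. For every mixture of three exponentials there is a problem with two smooth equilibria. There is also such a problem with two factors and two state variables. For discount functions with $(\log h)''>0$, a smooth equilibrium satisfying a monotonicity condition is the only smooth equilibrium.

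## 1 Introduction

A decision maker is time-inconsistent when the plan she prefers today is no longer the one she prefers tomorrow. Since Strotz (1955), her behavior has been modeled as an equilibrium of a game among her successive selves. In continuous time, Ekeland and Lazrak (2006) and Björk and Murgoci (2009) describe feedback equilibria by an HJB equation with a non-local term. The model makes a definite prediction only if this equation determines its solution.

With an infinite horizon it often does not (Krusell and Smith, 2003; Karp, 2007). For the deterministic finite-horizon problem, Ekeland and Lazrak (2006, Section 3.2) left uniqueness open. Peng and Wei (2023) address it for linear-quadratic (LQ) problems and twice differentiable solutions, through a reduction to a Riccati equation. No such reduction is available for nonlinear problems.

In this paper we treat nonlinear problems with one state variable, under the smoothness, controllability and convexity assumptions (H0)–(H1) below. There are three results.

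1. For two-factor preferences, such as a mixture of two exponential discount functions, a locally Lipschitz equilibrium is the only continuous equilibrium (Theorem 1). The horizon is arbitrary. No analyticity, smallness, monotonicity or growth condition is needed, and the competing equilibrium need not be differentiable.
2. If the discount function satisfies $(\log h)''>0$, as hyperbolic discounting does, a smooth equilibrium satisfying a monotonicity condition is the only smooth one (Theorem 2).
3. Theorem 1 fails for every mixture of three exponentials, and it fails for two-factor preferences with two state variables (Theorem 3).

The difficulty is already present when $\dot y=u$ and the running cost of self $t$ is $\frac12u^2+(t-s)q(s,y)u$. The value function then solves
$$(\partial_t-V_x\partial_x)\big(V_t-\tfrac12V_x^2\big)=qV_x .$$
The linearization at $V=0$ is $w_{tt}=qw_x$, a heat equation in which the state plays the role of time. Its Cauchy problem in $t$ is ill-posed, so Gronwall's inequality is of no use. Moreover, $q$ may vanish and change sign arbitrarily, so parabolic Carleman estimates do not apply.

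We first show that the value function of every continuous equilibrium solves a second-order equation of the type introduced by Aronsson (1967); see also Barron, Jensen and Wang (2001). With one state variable, this equation has a monotone divergence form. For the difference $w$ of two solutions we then count the components of $\{|w|>\varepsilon\}$. At a suitable level $\varepsilon\approx4^{-k}$, only $O(k)$ of them matter. Planar topology implies that $|w|$ needs, on average, time at least $c/k$ to climb from one such level to the next. As the harmonic series diverges, $w$ cannot leave zero.

Most known uniqueness results for nonlinear problems rely on non-degenerate noise; see Yong (2012), Lei and Pun (2023) and Lü, Ma and Wang (2026a). For degenerate controlled diffusions, Lü, Ma and Wang (2026b) give sufficient conditions for uniqueness. They also show that every smooth time-inconsistent discount function admits a one-dimensional model with controlled noise and two classical solutions. Theorem 1 shows that the deterministic situation is different. In LQ problems, Cai, Chen, Peng and Wei (2022) prove uniqueness among linear feedback laws, and Hu, Jin and Zhou (2017) prove uniqueness of open-loop equilibria.

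Several of our tools come from the theory of unique continuation. Decay in thin domains goes back to Landis (1963), and we prove it with the weights of Agmon (1982). The special rigidity of real solutions in the plane is used by Watanabe (1982), for smooth degenerate operators under a bracket condition, and by Logunov, Malinnikova, Nadirashvili and Nazarov (2020). Theorem 2 uses the classical Carleman method (see Saut and Scheurer, 1987). The examples adapt the mode-switching construction of Pliś and Cohen (see Hörmander, 1983, Section 13.6).

Section 2 formulates the problem. Section 3 derives the equations satisfied by continuous equilibria. Section 4 proves the uniqueness theorems, Section 5 constructs the counterexamples, and Section 6 concludes.

## 2 Problem setting

Let $T>0$, let $O\subset\mathbb R$ be an open interval, and let $U\subset\mathbb R^m$ be open and convex. For $(t,x)\in[0,T]\times O$, the state equation and the cost functional are
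$$\dot y(s)=f(s,y(s),u(s)),\quad y(t)=x,\qquad f(s,y,v)=b(s,y)+\langle B(s,y),v\rangle,\tag{1}$$
$$J(t,x;u)=\int_t^TL(t,s,y(s),u(s))\,ds+G(t,y(T)).$$
Write $\ell(t,x,v)=L(t,t,x,v)$. Smooth means $C^\infty$, up to the ends of the time interval. Throughout Sections 2–4 we assume the following.

**(H0)** The functions $b,B,L,G$ are smooth, and $B$ never vanishes.

**(H1)** The Hessian $\ell_{vv}$ is positive definite. For each $(t,x)$, the numbers $p$ for which $pf(t,x,\cdot)+\ell(t,x,\cdot)$ attains its minimum in $U$ form a non-empty interval.

The interval condition is automatic if $m=1$, or if $U=\mathbb R^m$ and $\ell$ is superlinear in $v$. Let $\mathcal P$ be the set of these triples $(t,x,p)$. Let $\hat u(t,x,p)$ be the minimizer and $H(t,x,p)$ the minimum. By the implicit function theorem, $\mathcal P$ is relatively open, $\hat u$ and $H$ are smooth, and
$$H_p=f(t,x,\hat u),\qquad H_{pp}=-\langle \ell_{vv}^{-1}B,B\rangle<0 .$$

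The main theorem concerns *two-factor preferences*.

**(H2)** There are smooth functions $L_0,L_1,G_0,G_1,\phi,\theta$, with $\phi>0$ and $\theta'\ne0$ everywhere, such that
$$L(t,s,x,v)=\phi(t)[L_0(s,x,v)+\theta(t)L_1(s,x,v)],\qquad G(t,x)=\phi(t)[G_0(x)+\theta(t)G_1(x)].$$

A *discounted problem* is one with
$$L=h(s-t)\ell(s,x,v),\qquad G=h(T-t)g(x),\qquad h(0)=1.\tag{2}$$
It satisfies (H2) if $h(s)=\pi e^{-r_1s}+(1-\pi)e^{-r_2s}$ with $r_1\neq r_2$: take $\phi=e^{r_1t}$ and $\theta=e^{(r_2-r_1)t}$. This is the expected discount function in the quasi-hyperbolic model of Harris and Laibson (2013). Assumption (H2) also covers $h(s)=(1+\kappa s)e^{-rs}$, used by Ekeland and Pirvu (2008), and the joint problem of two agents with different costs and different discount rates.

**Definition 1.** A measurable map $\bar u:[0,T]\times O\to U$ is *admissible* if, for every $(t,x)$, equation (1) with $u(s)=\bar u(s,y(s))$ has a unique solution $Y:[t,T]\to O$. We call $Y$ a *trajectory* of $\bar u$.

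**Definition 2** (Ekeland and Lazrak, 2006; Björk and Murgoci, 2009). An admissible $\bar u$ is an *equilibrium* if
$$\liminf_{\varepsilon\searrow0}\frac{J(t,x;u^{\varepsilon,v})-J(t,x;\bar u)}{\varepsilon}\ge0\qquad\text{for all }(t,x,v)\in[0,T)\times O\times U,$$
where $u^{\varepsilon,v}$ equals $v$ on $[t,t+\varepsilon)$ and follows the law $\bar u$ afterwards. We call it a *Lipschitz equilibrium* if it is continuous, and Lipschitz in $x$ on compact subsets of $[0,T]\times O$.

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 The equilibrium Bellman principle and HJB equations

### 3.1 Continuous equilibria solve the HJB equation

For a continuous admissible $\bar u$, let $Y$ be the trajectory from $(t,x)$ and put
$$\Theta(\tau,t,x)=\int_t^TL(\tau,s,Y,\bar u(s,Y))\,ds+G(\tau,Y(T)),$$
$$V(t,x)=\Theta(t,t,x),\qquad R(t,x)=\Theta_\tau(t,t,x).$$
Trajectories are unique, so they depend continuously on $(t,x)$. Hence $\Theta$ and $\Theta_\tau$ are continuous. The function $R$ is the error function of Peng and Wei (2023). Inequality (6) below is their Bellman principle, obtained here without assuming that $V$ is differentiable.

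**Proposition 1.** *Assume (H0)–(H1). A continuous admissible $\bar u$ is an equilibrium if and only if $V\in C^1([0,T]\times O)$ and $\bar u=\hat u(t,x,V_x)$. In that case*
$$V_t+H(t,x,V_x)=R.\tag{3}$$

**Proof.** Let $y^v$ solve (1) with the constant control $v$. Splitting the cost at $t+\varepsilon$ gives
$$J(t,x;u^{\varepsilon,v})=V(t+\varepsilon,y^v(t+\varepsilon))+\varepsilon[\ell(t,x,v)-R(t,x)]+o(\varepsilon).\tag{4}$$
The same computation along a trajectory gives
$$\frac d{ds}V(s,Y)=R(s,Y)-\ell(s,Y,\bar u(s,Y)).\tag{5}$$
If $V\in C^1$, the limit in Definition 2 therefore equals $[V_xf+\ell](t,x,v)-[V_xf+\ell](t,x,\bar u)$. It remains only to prove that $V\in C^1$ when $\bar u$ is an equilibrium.

By (4), the continuous function $s\mapsto V(s,y^v(s))+\int_t^s(\ell-R)$ has non-negative lower right Dini derivatives. It is therefore non-decreasing. Approximating by step functions, we obtain
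$$V(t,x)\le\int_t^s[\ell(r,y,u)-R(r,y)]\,dr+V(s,y(s))\tag{6}$$
for every continuous control $u$ whose state $y$ stays in $O$.

Put $e=B/|B|^2$ and $p(t,x)=-\langle\ell_v(t,x,\bar u),e\rangle$. Fix a large $N$, let $\delta\neq0$ be small, and set $\varepsilon=N|\delta|$. The path $y(s)=Y(s)+\delta(1-(s-t)/\varepsilon)$ starts at $x+\delta$ and meets $Y$ at time $t+\varepsilon$. It is produced by the control
$$u(s)=\bar u(s,Y)+e(s,y)\,[\dot y-f(s,y,\bar u(s,Y))]=\bar u(s,Y)-e\,\delta/\varepsilon+O(\delta),$$
which lies in $U$. Subtracting the integral of (5) from (6) gives
$$V(t,x+\delta)-V(t,x)\le p(t,x)\delta+C|\delta|/N+o(\delta).$$
This holds locally uniformly in $[0,T)\times O$, with $C$ independent of $N$. Exchange $x$ and $x+\delta$, let $\delta\to0$, and then let $N\to\infty$. We find $V_x=p$.

Now (5) shows that $V$ has the right $t$-derivative $R-\ell(t,x,\bar u)-pf(t,x,\bar u)$. This function and $p$ are continuous on $[0,T]\times O$, so $V\in C^1$. ∎

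The "if" part uses only (4) and (5). It is valid in any state dimension.

### 3.2 A second-order equation in divergence form

Assume (H2). Dividing $J$ by $\phi(t)$ does not change the equilibria, so we take $\phi=1$. Put $a=\theta''/\theta'$. Since $R/\theta'$ is the cost associated with $(L_1,G_1)$, every trajectory satisfies
$$\frac d{ds}R(s,Y)=aR-\theta'L_1(s,Y,\bar u).\tag{7}$$
By (H1) and a partition of unity, there is a smooth $p_0(t,x)$ with graph in $\mathcal P$. On $\mathcal P$ define
$$K=\int_{p_0}^pH_p(t,x,p')^2\,dp',\qquad \Gamma_0=aH-\theta'L_1(t,x,\hat u)-H_t-H_pH_x,\qquad\Gamma=\Gamma_0+2H_t+K_x .$$

**Proposition 2.** *Assume (H0)–(H2). The value function of a continuous equilibrium satisfies*
$$\partial_t\big[V_t+2H(t,x,V_x)\big]+\partial_x\big[K(t,x,V_x)\big]=aV_t+\Gamma(t,x,V_x)\tag{8}$$
*in the sense of distributions on $(0,T)\times O$.*

**Proof.** Write $X=(t,x)$, $\sigma(X,p)=(1,H_p(X,p))$ and $S(X)=aV_t+\Gamma_0(X,V_x)$. If $V$ is replaced by a $C^2$ function $\varphi$, the left side of (8) equals
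$$\langle D^2\varphi\,\sigma,\sigma\rangle+2H_t+K_x.\tag{9}$$

*Step 1: $\langle D^2V\sigma,\sigma\rangle=S$ in the viscosity sense.* Let $\varphi\in C^2$, and let $\varphi-V$ have a local extremum at $X$. By Peano's theorem, some trajectory $Y$ passes through $X$ and is defined on both sides of $t$. Put
$$z(s)=[\varphi_t+H(\cdot,\varphi_x)-R](s,Y(s)).$$
By (3) and (7), $z(t)=0$ and $z'(t)=\langle D^2\varphi\,\sigma,\sigma\rangle-S$. By (5) and the definition of $H$,
$$\frac d{ds}(\varphi-V)(s,Y(s))\ge z(s).$$
At a minimum, $\int_{t-\varepsilon}^tz\le0$ for small $\varepsilon$, so $z'(t)\ge0$. At a maximum, $\int_t^{t+\varepsilon}z\le0$, so $z'(t)\le0$.

*Step 2: passage to distributions.* We follow the method of Julin and Juutinen (2012). Take a closed disc $\mathcal D\subset(0,T)\times O$ so small that $\mathcal D\times V_x(\mathcal D)\subset\mathcal P$. On a smaller concentric disc put
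$$V^\delta(X)=\max_{X'\in\mathcal D}\Big[V(X')-\frac{|X-X'|^2}{2\delta}\Big].$$
This function is semiconvex, so at almost every $X$ it has a second-order expansion, with Hessian $M$. A maximizer $X'$ satisfies $|X-X'|\le C\delta$. For small $\delta$,
$$\nabla V^\delta(X)=\nabla V(X')=(X'-X)/\delta .$$
For any matrix $\Xi$, use $X'+k$ as a competitor for $V^\delta(X+\Xi k)$. This gives
$$V(X'+k)\le V(X')+\nabla V(X')\cdot k+\tfrac12\langle M\Xi k,\Xi k\rangle+\frac{|k-\Xi k|^2}{2\delta}+o(|k|^2).$$
Let $p=V_x(X')$, $\sigma=\sigma(X,p)$ and $\sigma'=\sigma(X',p)$, and choose $\Xi$ with $\Xi\sigma'=\sigma$. Step 1 yields
$$\langle M\sigma,\sigma\rangle\ge S(X')-|\sigma-\sigma'|^2/\delta\ge S(X')-C\delta .$$

The mollifications of $V^\delta$ have Hessians bounded below by $-I/\delta$. Their first and second derivatives converge almost everywhere to those of $V^\delta$. Apply (9) to them, integrate against a non-negative test function, and use Fatou's lemma. Then let $\delta\to0$, noting that $\nabla V^\delta\to\nabla V$ in $L^\infty$. This proves "$\ge$" in (8). Inf-convolution proves "$\le$" in the same way. ∎

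## 4 Uniqueness of the solutions to the equilibrium HJB equation

### 4.1 Unique continuation in the plane

For a rectangle $Q=[0,\tau]\times I$, call $\{t=0\}$ the bottom, $\{t=\tau\}$ the top, and the other two sides lateral.

**Proposition 3.** *Let $w$ be a real Lipschitz function on a compact rectangle $Q$, vanishing on the bottom. Let $F=(F_1,F_2)$, $\mathbf b$ and $e$ be bounded and measurable, with $\operatorname{div}\mathbf b\in L^\infty$. Suppose that, for some $\Lambda>0$,*
$$F\cdot\nabla w\ge\Lambda^{-1}(w_t^2+w_x^4),\qquad|F_2|\le\Lambda|w_x|^3,\qquad|e|\le\Lambda w_x^2,\qquad|\mathbf b|+|\operatorname{div}\mathbf b|\le\Lambda\tag{10}$$
*almost everywhere. Suppose also that*
$$\iint_Q F\cdot\nabla\psi+(\mathbf b\cdot\nabla w+e)\psi=0\tag{11}$$
*for every Lipschitz $\psi$ that vanishes on the top and the lateral sides. Then $w\equiv0$.*

**Proof.** Suppose not. Let $t_0$ be the largest time such that $w=0$ on $[0,t_0]\times I$. The hypotheses hold on every subrectangle with bottom on $\{t=t_0\}$, since a test function can be extended to $t<t_0$ independently of $t$. After a translation we may therefore assume that
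$$Q=[0,\tau]\times[-3r,3r],\qquad |w|>\varepsilon_*>0\ \text{ on the top},$$
with $\tau$ as small as we wish in terms of $\Lambda$. Constants below may depend on $\Lambda,r,\tau$ and the Lipschitz constant of $w$.

For $0<\varepsilon<\varepsilon_*$, an *$\varepsilon$-component* is a connected component of $\{|w|>\varepsilon\}$ in $Q$. It is *central* if it meets $\{|x|\le r\}$. Exactly one $\varepsilon$-component meets the top.

*Step 1: an energy inequality.* Let $v(t,x)$ and $\zeta(x)\ge0$ be Lipschitz on a strip $[0,\tau]\times I'\subset Q$. Assume that $v=0$ on the top, that $v\zeta=0$ at the ends of $I'$, and that $\nabla v=\nabla w$ almost everywhere on $\{v\neq0\}$. We claim that
$$\iint\zeta\,(v_t^2+v_x^4)\le C\iint|\zeta'|\,(v^2+|v||v_x|^3).\tag{12}$$

Take $\psi=v\zeta$ in (11). Write $\zeta v\,\mathbf b\cdot\nabla v=\frac12\mathbf b\cdot\nabla(\zeta v^2)-\frac12\mathbf b_2\zeta'v^2$. Integration by parts, with a cut-off near the bottom, gives
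$$\Big|\iint\mathbf b\cdot\nabla(\zeta v^2)\Big|\le\Lambda\iint\zeta v^2+\Lambda\int\zeta\, v(0,x)^2dx .$$
Also $|ev|\le v_x^4/(2\Lambda)+\Lambda^3v^2$. Since $v$ vanishes on the top,
$$\int v^2dt\le\tau^2\int v_t^2dt,\qquad v(0,x)^2\le\tau\int v_t^2dt .$$
For small $\tau$, all terms without $\zeta'$ are thus absorbed by the left side. This proves (12).

For an $\varepsilon$-component $\Omega$, let $v_\Omega=(w-\varepsilon\operatorname{sgn}w)\mathbf 1_\Omega$. Taking $v=v_\Omega$ and $\zeta=1$ in (12) shows that *every $\varepsilon$-component meets the top or a lateral side.*

*Step 2: components of small area are shallow.* Let $\Omega$ be an $\varepsilon$-component that does not meet the top. We claim that
$$|w|\le\varepsilon+C_1e^{-c_1/|\Omega|}\quad\text{on }\Omega\cap\{|x|\le r\},\tag{13}$$
where $c_1$ and $C_1$ do not depend on $\varepsilon$ or $\Omega$.

Let $v=v_\Omega$ and $E(x)=\int(v_t^2+v_x^4)\,dt$. Let $\delta(x)$ be the measure of $\{t:(t,x)\in\Omega\}$. Then $\int v^2dt\le\delta^2E$. Since $v_x$ is bounded, also $\int|v||v_x|^3dt\le C\delta E$. Hence (12) gives
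$$\int\zeta E\,dx\le C_0\int|\zeta'|\,\delta E\,dx\qquad\text{whenever }\zeta(\pm3r)=0 .$$
Choose $\zeta=e^\Phi-1$, where
$$\Phi(x)=\frac1{2C_0}\min\Big\{\int_{-3r}^x\frac{dy}{\delta(y)+|\Omega|},\ \int_x^{3r}\frac{dy}{\delta(y)+|\Omega|}\Big\}.$$
We obtain $\int e^\Phi E\le2\int E\le C$. By the Cauchy–Schwarz inequality, $\Phi\ge c/|\Omega|$ for $|x|\le2r$. Therefore
$$\iint_{|x|\le2r}v^2\le Ce^{-c/|\Omega|}.$$
Since $v$ is Lipschitz, the left side is at least $c\sup_{|x|\le r}v^4$. This proves (13).

*Step 3: choice of levels.* For every large $k$ there is $\varepsilon_k\in(4^{-k},2\cdot4^{-k})$ such that

(a) there are at most $Ck$ central $\varepsilon_k$-components;

(b) for almost every $x$, the set $\{t:|w(t,x)|=\varepsilon_k\}$ is finite.

Property (b) holds for almost every level, by the area formula and Fubini's theorem.

For (a), call $\varepsilon$ *bad* if some central $\varepsilon$-component $\Omega_\varepsilon$ does not meet the top and has area at most $c_1/(4k)$. Associate with it the interval
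$$I_\varepsilon=[\varepsilon,\ \varepsilon+C_1e^{-c_1/|\Omega_\varepsilon|}].$$
If $\varepsilon<\varepsilon'$ and $\Omega_{\varepsilon'}$ meets $\Omega_\varepsilon$, then $\Omega_{\varepsilon'}\subset\Omega_\varepsilon$, and (13) gives $\varepsilon'\in I_\varepsilon$. Thus disjoint intervals correspond to disjoint components.

By Vitali's covering lemma, there are disjoint components $\Omega_i$ among the $\Omega_\varepsilon$ such that the bad levels have outer measure at most
$$5C_1\sum_ie^{-c_1/|\Omega_i|}\le5C_1e^{-2k}\sum_i\frac{2|\Omega_i|}{c_1}\le Ce^{-2k}=o(4^{-k}).$$
A level that is not bad has at most $1+4k|Q|/c_1$ central components. So $\varepsilon_k$ exists.

*Step 4: the components seen from the bottom.* For $|x|\le r$ put
$$t_k(x)=\inf\{t:|w(t,x)|>\varepsilon_k\},\qquad d_k(x)=t_k(x)-t_{k+1}(x)>0 .$$
Fix $k$, and consider only those $x$ for which (b) holds. The points $(t,x)$ with $t$ slightly larger than $t_k(x)$ lie in a single central component $\Omega(x)$.

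There are no $x_1<x_2<x_3<x_4$ with
$$\Omega(x_1)=\Omega(x_3)\neq\Omega(x_2)=\Omega(x_4).$$
Indeed, we could then go up from $(0,x_1)$ into $\Omega(x_1)$, move inside this component, and come down to $(0,x_3)$. We could join $(0,x_2)$ to $(0,x_4)$ in the same way. These would be disjoint paths in $Q$ with interlaced endpoints on the boundary, which is impossible.

A sequence on $n$ symbols with no equal neighbors and no subsequence $a,b,a,b$ has length at most $2n-1$ (Davenport and Schinzel, 1965). By (a), the interval $[-r,r]$ therefore splits, up to a null set, into at most $Ck$ intervals on which $\Omega(\cdot)$ is constant.

*Step 5: the estimate on one interval.* Write $\varepsilon=\varepsilon_k$. Let $x_0<x_1$ satisfy $\Omega(x_0)=\Omega(x_1)=\Omega$ and $x_1-x_0>2\varepsilon^{2/3}$. By symmetry, assume $w>\varepsilon$ on $\Omega$.

Join the upper ends of the two segments $[0,t_k(x_i)]\times\{x_i\}$ by a simple polygonal arc lying, except for its endpoints, in $\Omega\cap\operatorname{int}Q$. The arc, the two segments and the bottom enclose a domain $\mathcal U$. We have $w\ge-\varepsilon$ on $\partial\mathcal U$, and hence in $\mathcal U$ by Step 1.

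On the strip $x_0<x<x_1$, define
$$v=\min(w-\varepsilon,0)\,\mathbf 1_{\mathcal U}.$$
This function is Lipschitz, because the part of $\partial\mathcal U$ in the open strip with $t>0$ lies in $\Omega$. Moreover $|v|\le2\varepsilon$. Apply (12) with $\zeta=\eta^4$, where
$$\eta(x)=\min\{1,\ \varepsilon^{-2/3}(x-x_0),\ \varepsilon^{-2/3}(x_1-x)\}.$$
Young's inequality gives
$$\iint\zeta v_t^2\le C\iint\big(|\zeta'|v^2+|\eta'|^4v^4\big)\le C\varepsilon^2 .$$

For $x_0<x<x_1$, the segment $(0,t_k(x)]\times\{x\}$ does not meet $\partial\mathcal U$, so it lies in $\mathcal U$. Between $t_{k+1}(x)$ and $t_k(x)$, the function $|w|$ rises from $\varepsilon_{k+1}<\varepsilon/2$ to $\varepsilon$. Hence $\int v_t^2dt\ge\varepsilon^2/(4d_k(x))$, and
$$\int_{x_0+\varepsilon^{2/3}}^{x_1-\varepsilon^{2/3}}\frac{dx}{d_k(x)}\le C.\tag{14}$$

*Step 6: conclusion.* Let $x_0$ and $x_1$ tend to the ends of each interval from Step 4, and add the estimates (14). The omitted set has measure at most $Ck\varepsilon_k^{2/3}$. So for large $k$ we have $\int dx/d_k\le Ck$ over a subset of $[-r,r]$ of measure at least $r$. By the Cauchy–Schwarz inequality,
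$$\int_{-r}^rd_k\,dx\ge\frac{r^2}{Ck}.$$
The sum over $k$ diverges. This contradicts $\sum_kd_k(x)\le\tau$. ∎

### 4.2 Uniqueness for two-factor preferences

**Theorem 1.** *Assume (H0)–(H2). If $u^*$ is a Lipschitz equilibrium, then every continuous equilibrium equals $u^*$. In particular, there is at most one Lipschitz equilibrium.*

**Proof.** Let $\bar u$ be a continuous equilibrium. Stars mark the objects associated with $u^*$. Put $w=V-V^*$ and $p^*=V^*_x$.

The formula for $V_x$ in the proof of Proposition 1 shows that $p^*$ is locally Lipschitz in $x$. So is the flow of $u^*$, and hence so is $R^*$. By (3), $\partial_tp^*=\partial_xV^*_t$ is locally bounded. Consequently
$$p^*,\qquad f^*=H_p(t,x,p^*),\qquad\gamma=\Gamma_p(t,x,p^*)$$
are locally Lipschitz in $(t,x)$.

Fix $t_1<T$ and a compact interval $I\subset O$. Let $Y^*(t,\xi)$ be the trajectory of $u^*$ from $(t_1,\xi)$. The map $(t,\xi)\mapsto(t,Y^*(t,\xi))$ is bi-Lipschitz from $[t_1,T]\times I$ onto a compact tube $\mathcal T$. On $\mathcal T$ put $D=\partial_t+f^*\partial_x$ and
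$$\Delta(s)=H_p(t,x,p^*+sw_x)-f^*,\qquad q_1=w_x\int_0^1\Delta\,ds,\qquad q_2=w_x\int_0^1\Delta^2ds .$$
These are well defined by (H1). They satisfy $|q_1|\le Cw_x^2$ and $|q_2|\le C|w_x|^3$.

The difference of the fluxes in (8) for $V$ and $V^*$ is
$$\big(w_t+2f^*w_x+2q_1,\ (f^*)^2w_x+2f^*q_1+q_2\big)=(Dw+2q_1)(1,f^*)+(0,q_2)+f^*(w_x,-w_t).$$
The last field has divergence $f^*_tw_x-f^*_xw_t$. The difference of the right sides of (8) is $aw_t+\gamma w_x+e$, with $|e|\le Cw_x^2$.

At $t=T$ we have $V=V^*$ and $R=R^*$, so $w=w_x=w_t=0$ by (3). All the fields above are therefore continuous and vanish at $t=T$. It follows that
$$\iint_{\mathcal T}(Dw+2q_1)D\psi+q_2\psi_x+(\mathbf b\cdot\nabla w+e)\psi=0,\qquad\mathbf b=(a+f^*_x,\ \gamma-f^*_t),$$
for every Lipschitz $\psi$ vanishing on $\partial\mathcal T\setminus\{t=T\}$. The second derivatives of $f^*$ cancel in $\operatorname{div}\mathbf b=a'+\gamma_x$, which is thus bounded.

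The function $s\mapsto w_x\Delta(s)$ has mean $q_1$ on $[0,1]$ and derivative $H_{pp}w_x^2\le-cw_x^2$. Its variance is therefore at least $cw_x^4$. Hence
$$(Dw+2q_1)Dw+q_2w_x=\int_0^1(Dw+w_x\Delta)^2ds\ge(Dw+q_1)^2+cw_x^4\ge c\,[(Dw)^2+w_x^4].$$

Now pass to the coordinates $(t,\xi)$. With $j=\partial_\xi Y^*$ we have $D=\partial_t$, $\partial_x=j^{-1}\partial_\xi$ and $dx=j\,d\xi$. The flux becomes $F=(j(Dw+2q_1),\,q_2)$. The drift becomes $(j\mathbf b_1,\ \mathbf b_2-f^*\mathbf b_1)$, with divergence $j\operatorname{div}\mathbf b$. After reversing time, (10) and (11) hold.

Proposition 3 gives $w=0$ on $\mathcal T$. Since $t_1$ and $I$ are arbitrary, $V=V^*$. Proposition 1 then gives $\bar u=u^*$. ∎

**Remark 1.** Consider a scalar-state LQ problem with smooth coefficients that satisfies (H0)–(H2) and has a continuous affine equilibrium. By Theorem 1 it has no other continuous equilibrium.

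Peng and Wei (2023) state LQ uniqueness in every dimension and without (H2), among solutions that are $C^2$ in $x$. We do not use their theorem. The proof of their Proposition 3 differentiates an inequality in which the trajectory-dependent coefficients of $R$ are held fixed, and we were unable to justify that step.

### 4.3 General decreasing impatience

Without (H2), the second-order equation contains a memory term. It can be controlled when the equation is genuinely parabolic in the state.

**Lemma 1.** *Let $j\in\{0,1\}$. Let $w$ and $\alpha\ne0$ be real and smooth near the origin in the half plane $\{(t,\xi):t\ge0\}$. Suppose that $w$ vanishes to infinite order on $\{t=0\}$ and that*
$$|w_{tt}-t^j\alpha w_\xi|\le C\Big(|w_t|+\int_0^t|w_t(s,\xi)|\,ds\Big).\tag{15}$$
*Then $w=0$ near the origin.*

**Proof.** We may assume $\alpha>0$. For small $r$ and $|\xi|<r$, put
$$\mu=\frac1{r^2-\xi^2},\qquad\sigma=\mu\int_0^t\sqrt{s^j\alpha(s,\xi)}\,ds,\qquad y=\int_0^\xi\mu^2 .$$
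We work on a thin strip $0<\sigma<2\sigma_0$, $y\in\mathbb R$. There $w$ and its derivatives are $O(\sigma^n(1+|y|)^{-n})$ for every $n$. Also
$$\sigma_t^2=\mu^2t^j\alpha\asymp\sigma^2/t^2,\qquad|\sigma_{tt}|\le C\sigma/t^2,\qquad|\sigma_\xi|\le C\mu\sigma .$$
Dividing (15) by $\sigma_t^2$ gives
$$|w_{\sigma\sigma}-w_y|\le C\Big(\sigma^{-1}|w_\sigma|+\sigma^{-2}\int_0^\sigma|w_\sigma|\Big).\tag{16}$$

Let $z=\chi(\sigma)w$, where $\chi=1$ on $[0,\sigma_0]$ and $\chi=0$ near $2\sigma_0$. Put $v=\sigma^{-n}z$ with $n\geq2$. Then
$$\sigma^{-n}(z_{\sigma\sigma}-z_y)=\big(v_{\sigma\sigma}+n^2\sigma^{-2}v\big)+\big(2n\sigma^{-1}v_\sigma-n\sigma^{-2}v-v_y\big).$$
In the squared $L^2$ norm, keep only the cross term and integrate by parts:
$$\|\sigma^{-n}(z_{\sigma\sigma}-z_y)\|^2\ge4n\|\sigma^{-1}v_\sigma\|^2+(4n^3-6n)\|\sigma^{-2}v\|^2\ge n\|\sigma^{-n-1}z_\sigma\|^2 .$$
By (16) and Hardy's inequality, the part of the left side over $\{\sigma<\sigma_0\}$ is absorbed for large $n$. Thus $\|\sigma^{-n-1}w_\sigma\|_{L^2(\sigma<\sigma_0)}\le C\sigma_0^{-n}$. Letting $n\to\infty$ gives $w=0$ for $\sigma<\sigma_0$. ∎

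**Theorem 2.** *Consider a discounted problem (2) satisfying (H0)–(H1), with $h>0$ smooth and $(\log h)''>0$ on $[0,T]$. Let $u^*$ be a smooth equilibrium, and put $\ell^*(s,x)=\ell(s,x,u^*(s,x))$. Suppose that $g'\ne0$ on a dense subset of $O$, and that every trajectory $Y^*$ of $u^*$ satisfies*
$$g'(Y^*(T))\;\ell^*_x(s,Y^*(s))\ge0\quad\text{for all }s.\tag{17}$$
*Then $u^*$ is the only smooth equilibrium.*

**Proof.** Put $N(\tau,t,x)=\Theta^*_x(\tau,t,x)-h(t-\tau)V^*_x(t,x)$. This function vanishes for $\tau=t$ and for $t=T$. With $\kappa=h'(0)h-h'$,
$$N_\tau(t,t,x)=\int_t^T\kappa(s-t)\,\ell^*_x(s,Y^*)\,\partial_xY^*(s)\,ds+\kappa(T-t)\,g'(Y^*(T))\,\partial_xY^*(T).$$
We have $\kappa(s)\le-cs$ and $\partial_xY^*>0$. By (17), the smooth function $N_\tau(t,t,x)/(T-t)$ is non-zero wherever $g'(Y^*(T))\ne0$.

Let $\bar u$ be another smooth equilibrium, and let $w=V-V^*$. By Proposition 1 and Taylor's formula, there are smooth functions $\mu<0$ and $\nu$ with
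$$f(\bar u)-f(u^*)=\mu w_x,\qquad V^*_x\,[f(\bar u)-f(u^*)]+\ell(\bar u)-\ell(u^*)=\nu w_x^2 .$$
Differentiating $s\mapsto\Theta^*(t,s,Y(s))$ along a trajectory $Y$ of $\bar u$, and integrating, gives
$$w(t,Y(t))=\int_t^T\big[\mu N(t,s,\cdot)\,w_x+h(s-t)\,\nu w_x^2\big](s,Y(s))\,ds .$$

Label the trajectories of $\bar u$ by their terminal state $\xi$. From now on, $t$ and $s$ denote time to go. The identity becomes
$$w(t,\xi)=\int_0^tk(t,s,\xi)\,w_\xi(s,\xi)\,ds,$$
where $k=s\tilde k$ and $k(t,t,\xi)=\tilde\nu w_\xi$, with $\tilde k$ and $\tilde\nu$ smooth. By induction, $w$ vanishes to infinite order at $t=0$. Two differentiations give
$$w_{tt}=t\alpha w_\xi+\int_0^t\tilde k_{tt}(t,s,\xi)\,s\,w_\xi(s,\xi)\,ds,\qquad\alpha=\tilde k_t(t,t,\xi)+\frac{\tilde\nu_tw_\xi+2\tilde\nu w_{\xi t}}t .$$
Here $\tilde k$ is differentiated in its first argument.

Suppose that $g'(\xi)\neq0$ and that $w$ vanishes to infinite order on a segment $[0,t]\times\{\xi\}$. The segment is then also a trajectory of $u^*$, and $\alpha\ne0$ on it by the first paragraph. Near the segment, the last equation is a Volterra equation of the second kind for $t\alpha w_\xi$. Its solution is
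$$t\alpha w_\xi=w_{tt}+\int_0^t\varrho(t,s,\xi)\,w_{tt}(s,\xi)\,ds,$$
with $\varrho$ smooth. One integration by parts gives (15) with $j=1$.

Take a trajectory of $u^*$ of duration $t_1$ that ends at $\xi_0$, with $g'(\xi_0)\ne0$. For small $r$ consider the regions
$$\Sigma_\lambda=\{|\xi-\xi_0|\le r,\ 0\le t\le\lambda(1-(\xi-\xi_0)^2/r^2)\},\qquad0\le\lambda\le t_1 .$$
Consider the set of $\lambda$ for which $w$ vanishes to infinite order along the trajectories of $u^*$ over $\Sigma_\lambda$. This set is closed and contains $0$. It is also open, by Lemma 1. At boundary points with $t=0$ we use $j=1$. At the other boundary points we use $j=0$, after subtracting the parabola from $t$.

So $w=0$ along the chosen trajectory. Such trajectories cover a dense set. Hence $w\equiv0$ and $\bar u=u^*$. ∎

In the finite-horizon Ramsey model, with positive marginal utilities of consumption and of bequest, condition (17) says that consumption under $u^*$ is non-decreasing in capital.

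## 5 Non-uniqueness with three rates or two states

### 5.1 Two linear equations

**Lemma 2.** *In each case below there are $t_*>0$ and real smooth functions on $\{t\ge-t_*\}$, periodic in the space variables, with the stated properties. In both cases the spatial gradient of $w$ is non-zero at points arbitrarily close to $\{t=0\}$.*

*(i) Let $\Pi$ be a real monic cubic polynomial and $x\in\mathbb R$. Then $\Pi(\partial_t)w=\alpha w_{xt}+\beta w_x$, and $w=\alpha=\beta-1=0$ for $t\ge0$.*

*(ii) Let $x\in\mathbb R^2$. Then $w_{tt}=\mathbf c\cdot\nabla_xw$, and $w$ and $\mathbf c$ vanish for $t\ge0$.*

**Proof.** By the reflection $(t,x)\mapsto(-t,-x)$, we may instead construct functions that are trivial for $t\le0$. All indices below are large. Put
$$t_j=1/j,\qquad \delta_j=1/(10j^2),\qquad N_j=[t_j-2\delta_j,\ t_j+2\delta_j].$$
These intervals are disjoint, with gaps of order $j^{-2}$. Let $M_k$ be the convex hull of $N_k\cup N_{k-1}$. Let $\chi_k$ be a cut-off supported in the interior of $M_k$ and equal to $1$ on $[t_k-\delta_k,\ t_{k-1}+\delta_{k-1}]$. All cut-offs, including those used to interpolate across gaps, have $n$-th derivatives $O(k^{2n})$.

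We start from $w=\sum_k\chi_k\operatorname{Re}E_k$, with complex exponentials $E_k$ on $M_k$ that have three properties.

- $|E_k|\le e^{-c2^k/k^2}$, and derivatives of order $n$ are $O(C^{nk}|E_k|)$.
- On $N_j$, the modes $E_j$ and $E_{j+1}$ solve the same equation with constant coefficients.
- On $N_j$, $|E_{j+1}/E_j|=e^{-\gamma_j(t-t_j)}$ with $\gamma_j\ge2^j$.

Thus, wherever one mode is being cut off, the other mode $E$ dominates. The small mode and the error $\rho$ caused by its cut-off are *negligible* there: each of their derivatives is $O(|E|e^{-c2^j/j^2})$.

*(i)* For $k\in\{j,j+1\}$, the equation $\Pi(z)=i\,64^k(8^{-j}z+1)$ has a root
$$z=-i4^k+\nu_{j,k},\qquad\nu_{j,k}=-8^{-j}16^k/3+O(1).$$
Indeed, $s=4^{-k}z$ solves $s^3+O(4^{-k})=i(\epsilon s+1)$ with $\epsilon=8^{-j}4^k$. The root near $-i$ is $-i-\epsilon/3+O(4^{-k})$.

Let $\psi_k(t)=-2^j+\nu_{j,k}(t-t_j)$ on $N_j$ for $j=k,k-1$, and interpolate across the gap. Put
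$$E_k=\exp\big(i64^kx-i4^kt+\psi_k(t)\big).$$
The three properties hold, with $(\alpha,\beta)=(8^{-j},1)$ on $N_j$ and $\gamma_j=5\cdot2^j+O(1)$.

Let $\alpha^0(t)$ interpolate the values $8^{-j}$. In the gap inside $M_k$ only $E_k$ is present, and
$$\big(\Pi(\partial_t)-\alpha^0\partial_x\partial_t-\partial_x\big)E_k=e(t)\,\partial_xE_k,\qquad e^{(n)}=O(2^{-k}k^{C_n}).$$
The function $e$ vanishes on $N_k\cup N_{k-1}$. Write $e=\alpha^1(-i4^k+\psi_k')+\beta^1$ with $\alpha^1(t)$ and $\beta^1(t)$ real. In the gap set $\alpha=\alpha^0+\alpha^1$ and $\beta=1+\beta^1$.

In the cut-off zones of $N_j$ we have $w_x^2+w_{xt}^2\ge c|E|^2$, because $\partial_tE/E$ is large and nearly imaginary. There we set
$$\alpha=8^{-j}+\frac{\rho\,w_{xt}}{w_x^2+w_{xt}^2},\qquad\beta=1+\frac{\rho\,w_x}{w_x^2+w_{xt}^2}.$$
The equation now holds for all small $t>0$.

*(ii)* Let $x^{(k)}$ be $x_1$ for odd $k$ and $x_2$ for even $k$. Choose real functions $a_k$ with $a_k'=2^{k+1}$ on $N_k$ and $a_k'=2^{k-1}$ on $N_{k-1}$, with $a_k'$ interpolated in between. Normalize them by $a_{j+1}(t_j)=a_j(t_j)$. Put
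$$\vartheta_k'=\sqrt{a_k''+a_k'^2},\qquad E_k=\exp\big(i64^kx^{(k)}+a_k+i\vartheta_k\big).$$
Then $\partial_t^2E_k=\mathbf c^0\cdot\nabla_xE_k$, provided that the $x^{(k)}$-component of $\mathbf c^0(t)$ equals $64^{-k}(\vartheta_k''+2a_k'\vartheta_k')$ on $M_k$. This can be arranged by interpolation, since $M_k$ and $M_{k+2}$ are disjoint. The three properties hold, with $\gamma_j=2^j$.

In a cut-off zone, write the dominant term as $|E|\cos\Phi$, with $\Phi=\lambda x'+\omega t+\text{const}$. Here $x'$ is one of the two coordinates. The small mode and $\rho$ do not depend on $x'$. Subtract $\rho\sin^2\Phi/(2\omega^2)$ from $w$. The modified function satisfies
$$w_{tt}-\mathbf c^0\cdot\nabla_xw=\rho_1\sin\Phi,\qquad\partial_{x'}w=-\lambda\big(|E|+\omega^{-2}\rho\cos\Phi\big)\sin\Phi,$$
with $\rho_1$ negligible. The quotient of these two expressions is smooth. Adding it to the $x'$-component of $\mathbf c^0$ defines $\mathbf c$, and the equation holds.

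In both cases $w$, and $\alpha$, $\beta-1$ or $\mathbf c$, tend to zero uniformly with all derivatives as $t\searrow0$. They therefore extend smoothly by zero. In each gap $w$ is a single non-constant mode, which proves the assertion on its gradient. ∎

### 5.2 Problems with two smooth equilibria

**Theorem 3.** *(i) Let $h(s)=\sum_{i=1}^3\pi_ie^{-r_is}$, with $\pi_i>0$, $\sum\pi_i=1$ and distinct real $r_i$. For some $T>0$ there is a discounted problem (2) with $O=U=\mathbb R$ and $\dot y=u$ that satisfies (H0)–(H1) and has two different bounded smooth equilibria. Its terminal cost $g$ is linear and non-constant.*

*(ii) For some $T>0$ and some bounded smooth vector field $q$, the problem with $\dot y=u\in\mathbb R^2$ and the two-factor cost*
$$J(t,x;u)=\int_t^T\Big[\tfrac12|u|^2+(t-s)\langle q(s,y),u\rangle\Big]ds$$
*has two different bounded smooth equilibria.*

**Proof.** *(i)* We work on a time interval $[-t_0,1]$, which can be translated afterwards. For a bounded smooth law $u$, let $\Theta^i$ be its cost discounted at the rate $r_i$. With $D=\partial_t+u\partial_x$, it is the unique solution of
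$$D\Theta^i=r_i\Theta^i-\ell,\qquad\Theta^i(1,\cdot)=g .$$
Let $p_0=1,p_1,p_2$ be the orthonormal polynomials of the measure $\sum\pi_i\delta_{r_i}$. Let $V,W,Z$ be the sums $\sum_i\pi_ip_n(r_i)\Theta^i$ for $n=0,1,2$. Then $V$ is the value function of $u$. By the three-term recurrence, the system is equivalent to
$$DV=a_0V+b_1W-\ell,\qquad DW=b_1V+a_1W+b_2Z,\qquad DZ=b_2W+a_2Z,\tag{18}$$
with terminal value $(g,0,0)$. The coefficients are constants, and $b_1,b_2>0$.

We look for a running cost
$$\ell(t,x,v)=\ell_0(t,x)-V^*_x(t,x)\,v+\frac{v^2}{2\mu(t,x)},\qquad\mu>0,$$
and for two solutions of (18). The first is $(V^*,W^*,Z^*)$, with $u^*=0$. The second is $(V^*+w,\,W^*+w_1,\,Z^*+w_2)$, with $\bar u=-\mu w_x$. Each law then minimizes its Hamiltonian, so both are equilibria by Proposition 1. Given the first solution, the second solves (18) if and only if
$$\begin{aligned}w_t&=a_0w+b_1w_1+\tfrac12\mu w_x^2,\\ \partial_tw_1&=b_1w+a_1w_1+b_2w_2+\mu w_x(W^*+w_1)_x,\\ \partial_tw_2&=b_2w_1+a_2w_2+\mu w_x(Z^*+w_2)_x .\end{aligned}\tag{19}$$

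Take $w,\alpha,\beta$ from Lemma 2(i), with
$$\Pi(z)=(z-a_2)[(z-a_1)(z-a_0)-b_1^2]-b_2^2(z-a_0).$$
Put $\alpha_1=\alpha/b_1$ and $\beta_1=(\beta-\alpha_t+a_2\alpha)/(b_1b_2)$. Define $z_1$ and $z_2$ by the first two of the following equations. The third is then the equation of the lemma.
$$w_t=a_0w+b_1z_1,\qquad\partial_tz_1=b_1w+a_1z_1+b_2z_2+\alpha_1w_x,\qquad\partial_tz_2=b_2z_1+a_2z_2+\beta_1w_x .$$
Set $w_1=z_1-\mu w_x^2/(2b_1)$ and $w_2=z_2$. Substitution shows that (19) holds provided $W^*_x=P_1$ and $Z^*_x=P_2$ for $t\le0$, where
$$P_1=\frac{\alpha_1}\mu-\frac{(\mu_t/\mu-a_1)w_x+2w_{xt}}{2b_1}-\partial_xw_1,\qquad P_2=\frac{\beta_1}\mu+\frac{b_2w_x}{2b_1}-\partial_xz_2 .$$

We choose $\mu$ to solve
$$\partial_tP_2=b_2P_1+a_2P_2,\qquad\mu(0,\cdot)=1 .\tag{20}$$
This is a scalar quasilinear first-order equation whose coefficients are smooth and periodic in $x$. The coefficient of $\mu_t$ is $-\beta_1/\mu^2+b_2w_x/(2b_1\mu)$, which is non-zero at $t=0$. The method of characteristics gives a smooth, positive, periodic solution for $t\ge-t_0$, with $t_0>0$ small. For $t\ge0$ it is $\mu=e^{-a_2t}$, and there $P_2=e^{a_2t}/(b_1b_2)$.

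For $t\le0$ put $Z^*=\int_0^xP_2\,dx'$. For $t\ge0$ put $Z^*=x\,k(t)$, where $k$ is smooth, $k=P_2$ near $0$, and $k=(1-t)^2$ near $1$. Define $W^*$, $V^*$ and $\ell_0$ successively by the third, second and first equations of (18) with $u=0$. By (20), $W^*_x=P_1$ for $t\le0$.

At $t=1$ we have $W^*=Z^*=0$ and $V^*=2x/(b_1b_2)$. We take this last function as $g$. For $t\ge0$ the differences $w,w_1,w_2$ vanish, so (19) holds there too. Both triples therefore solve (18) with the required terminal value. Finally, $\bar u\not\equiv0$ by Lemma 2.

*(ii)* We work on $[-t_*,0]$, with $w$ and $\mathbf c$ from Lemma 2(ii). Put
$$\bar u=-\nabla_xw,\qquad R=w_t-\tfrac12|\nabla_xw|^2,\qquad q=\mathbf c-\nabla_xw_t-\nabla_xR .$$
With $D=\partial_t+\bar u\cdot\nabla_x$, we find $Dw=R-\frac12|\bar u|^2$ and $DR=-\langle q,\bar u\rangle$. Both $w$ and $R$ vanish at the terminal time. Hence the cost of $\bar u$ is
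$$\Theta(\tau,t,x)=w(t,x)+(\tau-t)R(t,x),$$
and its value function is $w$. By the "if" part of Proposition 1, $\bar u$ is an equilibrium. So is $u^*=0$, whose value function is $0$. ∎

A mixture of three exponentials satisfies $(\log h)''>0$. Part (i) therefore also shows that condition (17) cannot be dropped from Theorem 2.

## 6 Concluding remarks

With one state variable and two-factor preferences, continuity is enough to single out a Lipschitz equilibrium on a finite horizon. The same statement is false with three discount rates, and false with two state variables.

The uniqueness theorems do not assert that an equilibrium exists, and they do not cover discontinuous feedback laws. Three questions remain open here. Can two continuous equilibria coexist under (H2) when neither is Lipschitz? Does Theorem 2 extend to continuous competitors? Does Theorem 3(i) extend to every discount function that is not of two-factor type, and in particular to hyperbolic discounting?

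## References

Agmon, S. (1982): *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press.

Aronsson, G. (1967): "Extension of functions satisfying Lipschitz conditions," *Arkiv för Matematik*, 6, 551–561.

Barron, E. N., R. Jensen, and C. Y. Wang (2001): "The Euler equation and absolute minimizers of $L^\infty$ functionals," *Archive for Rational Mechanics and Analysis*, 157, 255–283.

Björk, T. and A. Murgoci (2009): "A general theory of Markovian time inconsistent stochastic control problems," working paper.

Cai, H., D. Chen, Y. Peng, and W. Wei (2022): "On the time-inconsistent deterministic linear-quadratic control," *SIAM Journal on Control and Optimization*, 60, 968–991.

Davenport, H. and A. Schinzel (1965): "A combinatorial problem connected with differential equations," *American Journal of Mathematics*, 87, 684–694.

Ekeland, I. and A. Lazrak (2006): "Being serious about non-commitment: subgame perfect equilibrium in continuous time," arXiv:math/0604264.

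Ekeland, I. and T. Pirvu (2008): "Investment and consumption without commitment," *Mathematics and Financial Economics*, 2, 57–86.

Harris, C. and D. Laibson (2013): "Instantaneous gratification," *Quarterly Journal of Economics*, 128, 205–248.

Hörmander, L. (1983): *The Analysis of Linear Partial Differential Operators II*, Springer.

Hu, Y., H. Jin, and X. Y. Zhou (2017): "Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium," *SIAM Journal on Control and Optimization*, 55, 1261–1279.

Julin, V. and P. Juutinen (2012): "A new proof for the equivalence of weak and viscosity solutions for the $p$-Laplace equation," *Communications in Partial Differential Equations*, 37, 934–946.

Karp, L. (2007): "Non-constant discounting in continuous time," *Journal of Economic Theory*, 132, 557–568.

Krusell, P. and A. Smith (2003): "Consumption-savings decisions with quasi-geometric discounting," *Econometrica*, 71, 365–375.

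Landis, E. M. (1963): "Some problems of the qualitative theory of second order elliptic equations," *Russian Mathematical Surveys*, 18, 1–62.

Lei, Q. and C. S. Pun (2023): "On the well-posedness of Hamilton–Jacobi–Bellman equations of the equilibrium type," arXiv:2307.01986.

Logunov, A., E. Malinnikova, N. Nadirashvili, and F. Nazarov (2020): "The Landis conjecture on exponential decay," arXiv:2007.07034.

Lü, Q., B. Ma, and H. Wang (2026a): "Global well-posedness of fully nonlinear equilibrium HJB equations," arXiv:2612.24784.

Lü, Q., B. Ma, and H. Wang (2026b): "Well-posedness of degenerate equilibrium Hamilton–Jacobi–Bellman equations," arXiv:2612.35173.

Peng, Y. and W. Wei (2023): "Solutions to equilibrium HJB equations for time-inconsistent deterministic linear quadratic control: characterization and uniqueness," arXiv preprint.

Saut, J.-C. and B. Scheurer (1987): "Unique continuation for some evolution equations," *Journal of Differential Equations*, 66, 118–139.

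Strotz, R. (1955): "Myopia and inconsistency in dynamic utility maximization," *Review of Economic Studies*, 23, 165–180.

Watanabe, K. (1982): "L'unicité du prolongement des solutions elliptiques dégénérées," *Tôhoku Mathematical Journal*, 34, 239–249.

Yong, J. (2012): "Time-inconsistent optimal control problems and the equilibrium HJB equation," *Mathematical Control and Related Fields*, 2, 271–329.
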